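\documentclass[11pt]{article}
\usepackage{amsmath, amsfonts, amsthm, amssymb}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\e}{\epsilon}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\vj}{v_{jack}}
\newcommand{\vi}{v_{ijack}}
\newcommand{\olen}{\overline{\epsilon_n}}

\newtheorem{proposition}{Proposition}

\title{A Short Proof of the Asymptotic Normality of the Jackknife
Variance Estimator for Smooth Statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an elementary proof of Gottlieb's theorem that the jackknife
and infinitesimal jackknife variance estimators have the same Gaussian
fluctuations for smooth functions of the mean and for smooth trimmed
L-statistics. For L-statistics the proof uses one exact identity and
the ordinary central limit theorem. It applies to every distribution
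and every continuously differentiable trimmed weight function.
\end{abstract}

\section{Introduction}

Let $x_1,x_2,\ldots$ be independent observations from a law $p$ on
$\RR$, and suppose that a parameter $T(p)$ is estimated by $T(\e_n)$,
where $\e_n$ is the empirical measure of $x_1,\ldots,x_n$. Write
$\e_{ni}$ for the empirical measure of the $n-1$ points that remain
when $x_i$ is deleted. The {\it pseudovalues} and the {\it jackknife
variance estimator} are
\[
  Q_{ni} = nT(\e_n)-(n-1)T(\e_{ni}), \qquad
  \vj = \frac{1}{n-1}\sum_{i=1}^n\big(Q_{ni}-\overline{Q_n}\big)^2 ,
\]
with $\overline{Q_n}$ the average of the $Q_{ni}$. The target of $\vj$
is $\sigma^2=\EE_p\phi_p^2$, where the {\it influence function}
$\phi_q(x)$ is the derivative of $T$ at $q$ in the direction
$\delta_x-q$. A second estimator of the same quantity is the {\it
infinitesimal jackknife} of [Jae72],
\[
  \vi = \EE_{\e_n}\phi_{\e_n}^2 .
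\]

The main result of [Got01], found in its Sections 3 and 4, is that
$n^{1/2}(\vj-\sigma^2)$ and $n^{1/2}(\vi-\sigma^2)$ are asymptotically
equivalent, with an explicit Gaussian limit in law, when $T$ is a
smooth function of the mean or a smooth trimmed L-functional. This
note proves both cases under weaker hypotheses. Nearly all of the
difficulty, and nearly all of the simplification, concerns
L-functionals.

The proof for L-functionals in [Got01] breaks the centered pseudovalues
and the empirical influence function into four terms each and compares
them in pairs. This requires distinct observations and a H\"older
condition on the derivative of the weight function. The limit law is
found by expanding $\phi_{\e_n}$ about $\phi_p$ and applying Donsker's
theorem. The shortest later treatment we know is [Got03]. There the
equivalence, with a rate in probability, is deduced from a first-order
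expansion of $T$ with a uniform H\"older remainder, which must be
verified for the functional and then carried through the sum of
squares. Normality is not proved there but quoted from Gardiner and Sen
[GS79], for a continuous, strictly increasing cdf whose tails are not
too heavy. The earlier theorem of Beran [Ber84] uses second-order
functional derivatives and requires $p$ to have bounded support.

Our proof does not expand the L-functional at all. Deleting one or the
other of two neighboring order statistics leaves two sorted samples
that differ in a single entry. Consequently $\frac{n-1}{n}\vj$ is {\it
exactly} the double integral that gives $\vi$, except that the weight
function is averaged over intervals of length $1/(n-1)$. The
equivalence can be read off from this. The integrand of $\vi$ is a
smooth function of two sample proportions, so normality follows from
the central limit theorem for bounded real random variables. No
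empirical process theory is needed.

The ingredients are classical. The comparison of neighboring deletions
is familiar from the jackknife of the median [Efr82]. As we recall
them, [PS82] and [Sen84] also work with explicit formulas for the
jackknife of an L-statistic, and we claim no priority for identity
(\ref{gap}) below. Formula (\ref{V}) is a case of Hoeffding's
covariance identity, and linearization under the integral sign is a
standard way to treat the L-statistic itself [Boo79]. Our point is that
these suffice for the whole theorem. Section~\ref{mean} is a condensed
form of the mean value argument of [Got01], and Section~\ref{L} does
not depend on it.

\section{Functions of the mean}
\label{mean}

Write $\overline q$ for the mean of $q$, and take $T(q)=g(\overline q)$
with $g\in C^1(\RR)$, so that
$\phi_q(x)=g'(\overline q)(x-\overline q)$. Let $m$ and $s^2$ be the
mean and variance of $p$.

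\begin{proposition}
\label{meanProp}
Suppose that $|g'(u)-g'(v)|\le C|u-v|^h$ for all $u,v$, where
$0<h\le1$, and that $\EE_p|x|^{2+2h}<\infty$. Then
\[
  \vj-\vi = O(n^{-h}) \qquad \text{almost surely.}
\]
Thus for $h>1/2$, a limit in law of either $n^{1/2}(\vj-\sigma^2)$ or
$n^{1/2}(\vi-\sigma^2)$ is also a limit of the other. If in addition
$g''(m)$ exists and $\EE_p x^4<\infty$, both converge to the centered
normal law with variance
\begin{equation}
\label{meanVar}
  \Var_p\big[\, g'(m)^2(x-m)^2 + 2g'(m)g''(m)s^2(x-m) \,\big].
\end{equation}
\end{proposition}

\noindent{\bf Proof}: \quad Put $d_i=x_i-\olen$. Deleting $x_i$ moves
the sample mean by $-d_i/(n-1)$, so by the mean value theorem
$Q_{ni}-T(\e_n)=g'(\xi_i)d_i$ with $|\xi_i-\olen|\le|d_i|/(n-1)$. This
differs from $\phi_{\e_n}(x_i)=g'(\olen)d_i$ by at most
$C(n-1)^{-h}|d_i|^{1+h}$. The standard deviation of a list of $n$
numbers ignores additive constants, obeys the triangle inequality, and
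is at most the root mean square. Hence
\[
  \Big|\big(\tfrac{n-1}{n}\vj\big)^{1/2}-\vi^{1/2}\Big|
  \ \le\ \frac{C}{(n-1)^h}
  \Big(\frac1n\sum_{i=1}^n|d_i|^{2+2h}\Big)^{1/2}.
\]
By the strong law, $\vi$ and the average on the right are almost surely
bounded, and the first assertion follows.

Next, $\vi$ is the value of the function
$(u,v)\mapsto g'(m+u)^2(v-u^2)$ at the average of the iid vectors
$\big(x_i-m,(x_i-m)^2\big)$. At their expectation $(0,s^2)$ this
function equals $\sigma^2$ and is differentiable, with gradient
$\big(2g'(m)g''(m)s^2,\ g'(m)^2\big)$. The central limit theorem and
the delta method in $\RR^2$ give (\ref{meanVar}). \hfill$\square$

\medskip

The factor $s^2$ in (\ref{meanVar}) agrees with equation (13) of
[Got01]. It is missing from the coefficient $b$ written after that
equation.

\section{Trimmed L-statistics}
\label{L}

Fix $0<\alpha<1/2$ and a continuous function $\ell:\RR\to\RR$ that
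vanishes outside $[\alpha,1-\alpha]$. For a law $q$ with cdf $F$ and
quantile function $F^{-1}(t)=\min\{x:F(x)\ge t\}$, the trimmed
L-functional and its influence function are
\[
  L(q)=\int_0^1F^{-1}(t)\ell(t)\,dt, \qquad
  \phi_q(x)=-\int\ell(F(y))\,(H_x-F)(y)\,dy ,
\]
where $H_x(y)=\mathbf 1\{x\le y\}$. This standard formula for $\phi_q$
serves only to define $\sigma^2$ and $\vi$; no differentiability
property of $L$ will be used.

Let $P$ and $P_n$ be the cdf's of $p$ and $\e_n$. Let $\bB$ be a
standard Brownian bridge composed with $P$. It is a centered Gaussian
process with covariance
\[
  \Gamma(y,z)=P(y\wedge z)-P(y)P(z),
\]
which is also the covariance of the process $H_x-P$ when $x$ has law
$p$.

\begin{proposition}
\label{LProp}
Let $T=L$ with $\ell$ continuously differentiable, and let $p$ be any
law on $\RR$. Then
\begin{equation}
\label{equiv}
  \vj-\vi = O(1/n) \qquad \text{almost surely,}
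\end{equation}
and both $n^{1/2}(\vj-\sigma^2)$ and $n^{1/2}(\vi-\sigma^2)$ converge in
law to the centered Gaussian variable $Y+Z$, where
\begin{align*}
  Y &= \iint \ell(P(y))\big\{\bB(y\wedge z)-P(y)\bB(z)-\bB(y)P(z)\big\}
       \ell(P(z))\,dy\,dz, \\
  Z &= 2\iint \ell'(P(y))\,\bB(y)\,\Gamma(y,z)\,\ell(P(z))\,dy\,dz .
\end{align*}
\end{proposition}

This contains Proposition 3 of [Got01], in which $p$ has no atoms,
$\ell'$ is H\"older continuous of order $h\in(1/2,1]$, and the bound in
(\ref{equiv}) is of order $n^{-h}$.

\medskip

\noindent{\bf Proof}: \quad We first express $\sigma^2$, $\vi$ and $\vj$
by a single formula. If $w$ is a bounded measurable function with
bounded support, any indefinite integral of $w$ has the form
$W(x)=\text{const}-\int w(y)H_x(y)\,dy$. When $x$ has cdf $F$ and
$y<z$, the indicators $H_x(y)$ and $H_x(z)$ have covariance
$F(y)(1-F(z))$. So the variance of $W(x)$ is
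\begin{equation}
\label{V}
  V(w,F) = 2\iint_{y<z} w(y)\,w(z)\,F(y)\big(1-F(z)\big)\,dy\,dz .
\end{equation}
Since $\phi_q$ is an indefinite integral of $\ell\circ F$ and has mean
zero under $q$,
\begin{equation}
\label{two}
  \sigma^2=V(\ell\circ P,P), \qquad \vi=V(\ell\circ P_n,P_n).
\end{equation}

Now sort the data as $x_{(1)}\le\cdots\le x_{(n)}$, and let $Q_{(k)}$ be
the pseudovalue of $x_{(k)}$. On a sorted sample of size $n-1$, the
statistic $(n-1)L$ is the linear form whose $k$th coefficient $c_k$ is
the average of $\ell$ over $J_k=[\frac{k-1}{n-1},\frac{k}{n-1}]$. The
sorted samples left by deleting $x_{(k)}$ and by deleting $x_{(k+1)}$
agree except in position $k$, where the first has $x_{(k+1)}$ and the
second has $x_{(k)}$. Therefore, with or without ties,
\begin{equation}
\label{gap}
  Q_{(k+1)}-Q_{(k)} = c_k\,\big(x_{(k+1)}-x_{(k)}\big),
  \qquad 1\le k<n .
\end{equation}
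Let $w_n$ equal $c_k$ on $[x_{(k)},x_{(k+1)})$ and $0$ outside
$[x_{(1)},x_{(n)})$. By (\ref{gap}), the pseudovalues are the values at
the data points of an indefinite integral of $w_n$, and so
\begin{equation}
\label{exact}
  \vj=\frac{n}{n-1}\,V(w_n,P_n).
\end{equation}

To compare (\ref{exact}) with (\ref{two}), observe that
$P_n=k/n\in J_k$ on $[x_{(k)},x_{(k+1)})$. Hence, on the whole line,
\begin{equation}
\label{close}
  |w_n-\ell\circ P_n|\ \le\ \|\ell'\|_\infty/(n-1).
\end{equation}
Choose $a<b$ with $P(a)<\alpha$ and $P(b)>1-\alpha$. By the strong law,
almost surely $P_n(a)+\frac1{n-1}<\alpha$ and
$P_n(b)-\frac1{n-1}>1-\alpha$ for all large $n$. For such $n$ the
functions $w_n$, $\ell\circ P_n$ and $\ell\circ P$ vanish outside
$[a,b]$, so the integrals in (\ref{two}) and (\ref{exact}) extend only
over the fixed triangle $S=\{a\le y<z\le b\}$. The integrands of
$V(w_n,P_n)$ and $V(\ell\circ P_n,P_n)$ are uniformly bounded, and by
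(\ref{close}) they differ uniformly by $O(1/n)$. This proves
(\ref{equiv}).

It remains to find the limit law of $\vi$. For the same $n$,
\[
  \vi-\sigma^2=\iint_S\big\{f(P_n(y),P_n(z))-f(P(y),P(z))\big\}\,dy\,dz,
  \qquad f(u,v)=2\ell(u)\ell(v)\,u(1-v).
\]
Linearizing $f$, write this integral as $D(P_n-P)+R_n$, where
\[
  D(G)=\iint_S\nabla f(P(y),P(z))\cdot\big(G(y),G(z)\big)\,dy\,dz .
\]
Given $\eta>0$, the error in linearizing $f$ over an increment $d$ in
the unit square is at most $\eta|d|+C_\eta|d|^2$. Indeed, the first
term suffices for small $d$ because $\nabla f$ is uniformly continuous,
and the second suffices for all other $d$ because the error is bounded.
Here $d=\big((P_n-P)(y),(P_n-P)(z)\big)$ consists of two centered sample
proportions, so $\EE|d|^2\le1/n$ and
\[
  n^{1/2}\,\EE|R_n|\ \le\ (b-a)^2\big(\eta+C_\eta n^{-1/2}\big).
\]
As $\eta$ is arbitrary, $n^{1/2}R_n\to0$ in probability. The main term
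\[
  n^{1/2}D(P_n-P)=n^{-1/2}\sum_{i=1}^nD(H_{x_i}-P)
\]
is a normalized sum of bounded, centered, iid random variables. Their
variance is that of the centered Gaussian variable $D(\bB)$, by
Fubini's theorem, because $H_{x_i}-P$ and $\bB$ have the same
covariance. By the central limit theorem, $n^{1/2}(\vi-\sigma^2)$
converges in law to $D(\bB)$, and by (\ref{equiv}) so does
$n^{1/2}(\vj-\sigma^2)$.

Finally, the product rule gives
\[
  \nabla f(u,v)\cdot(\beta,\gamma)
  =2\ell(u)\ell(v)\{\beta-u\gamma-\beta v\}
  +2u(1-v)\{\ell'(u)\ell(v)\beta+\ell(u)\ell'(v)\gamma\}.
\]
Put $(u,v,\beta,\gamma)=(P(y),P(z),\bB(y),\bB(z))$ and integrate over
$y<z$; both terms vanish outside $S$. By symmetry in $y$ and $z$, the
first term gives $Y$ and the second gives $Z$. Thus $D(\bB)=Y+Z$.
\hfill$\square$

\medskip

Two statements made without proof at the end of [Got01] also follow.
The first is that the result holds, with the same $\sigma^2$ and $\vi$,
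for the functional $\int x\,\ell(P(x))\,p(dx)$ when $p$ has no atoms.
In that case there are almost surely no ties, and the proof above
applies unchanged with $c_k=\ell(k/(n-1))$. The second is that
$\Var Y=\Var_p\phi_p^2$. Replacing $\bB$ by $H_x-P$ in the definition of
$Y$ preserves the variance. It turns the expression in braces into
$(H_x-P)(y)\,(H_x-P)(z)-\Gamma(y,z)$, and hence turns $Y$ into
$\phi_p(x)^2-\sigma^2$.

\section{References}

\begin{description}

\item[{\rm[Ber84]}] R. Beran. Jackknife approximations to bootstrap
estimates. {\it The Annals of Statistics} 12 (1): 101--118, 1984.

\item[{\rm[Boo79]}] D. D. Boos. A differential for L-statistics.
{\it The Annals of Statistics} 7 (5): 955--959, 1979.

\item[{\rm[Efr82]}] B. Efron. {\it The Jackknife, the Bootstrap and
Other Resampling Plans}. SIAM, Philadelphia, 1982.

\item[{\rm[GS79]}] J. C. Gardiner and P. K. Sen. Asymptotic normality of
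a variance estimator of a linear combination of a function of order
statistics. {\it Zeitschrift f\"ur Wahrscheinlichkeitstheorie und
verwandte Gebiete} 50 (2): 205--221, 1979.

\item[{\rm[Got01]}] A. D. Gottlieb. Asymptotic accuracy of the jackknife
variance estimator for certain smooth statistics. arXiv:math/0109002,
2001.

\item[{\rm[Got03]}] A. D. Gottlieb. Asymptotic equivalence of the
jackknife and infinitesimal jackknife variance estimators for some
smooth statistics. arXiv:math/0301363, 2003.

\item[{\rm[Jae72]}] L. A. Jaeckel. The infinitesimal jackknife. Bell
Laboratories Memorandum MM 72-1215-11, 1972.

\item[{\rm[PS82]}] W. C. Parr and W. R. Schucany. Jackknifing
L-statistics with smooth weight functions. {\it Journal of the American
Statistical Association} 77: 629--638, 1982.

\item[{\rm[Sen84]}] P. K. Sen. Jackknifing L-estimators: affine
structure and asymptotics. {\it Sankhy\=a A} 46: 207--218, 1984.

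\end{description}

\end{document}
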